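# Finding Local Structure in Information Theoretic Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $n$ distributions on $d$ outcomes, we want $k$ centers that minimize the total Kullback-Leibler (KL) divergence from the inputs to their nearest centers. For arbitrary inputs, the best polynomial-time guarantee in the literature is the factor $O(\log n)$ of Chaudhuri and McGregor.

We give a randomized polynomial-time algorithm with approximation factor
$$O\big(\min\{\sqrt{\log k},\ \log d\}+(\log\log n)^7\big).$$
It opens at most $k$ centers, allows zero probabilities, and treats $k$ and $d$ as part of the input. The main step removes surplus centers, although KL has no triangle inequality. We show that this can be done by local changes small enough to enumerate.

## 1 Introduction

For distributions $p,q$ on $[d]$, let $\mathrm{KL}(p,q)=\sum_i p_i\ln(p_i/q_i)$. An instance of $\mathrm{MTC}_{\mathrm{KL}}$ (minimum total cost) consists of distributions $p^1,\dots,p^n$ and an integer $k$. The task is to choose distributions $c^1,\dots,c^k$ minimizing
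$$\sum_{j\in[n]}\min_{i\in[k]}\mathrm{KL}(p^j,c^i).$$
We write OPT for the minimum. An $\alpha$-approximation returns at most $k$ centers of cost at most $\alpha\cdot\mathrm{OPT}$.

**Why go beyond the Hellinger divergence?** Chaudhuri and McGregor [4] cluster under the Hellinger divergence and compare the two costs. They also exhibit clusters of $n$ points on which these costs differ by a factor $\Omega(\log n)$. That comparison alone therefore cannot give a better ratio.

**Why are surplus centers a problem?** In a metric space, the clients of a deleted center can use a nearby center. Under KL this may cost infinitely much. Shifting the nearby center to accommodate them can displace its own clients, and the effect can cascade.

### 1.1 Prior Work on Clustering

**KL-clustering:** The closest earlier result is the $O(\log n)$-approximation of [4, Theorem 8]. Approximation schemes for fixed $k$ are known when probabilities are bounded away from zero [1, 14]. Cicalese, Laber and Murtinho [7, 8] proved that $\mathrm{MTC}_{\mathrm{KL}}$ is APX-hard. They also gave an $O(\log^2\min\{k,d\})$-approximation for entropy impurity. That objective adds the entropies of the inputs to the KL cost, so their ratio does not transfer to $\mathrm{MTC}_{\mathrm{KL}}$.

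**General metrics:** Li and Svensson [12] showed how to remove a few surplus centers in $k$-median. The dichotomy between instances where centers are cheap to delete and stable instances appears in [9]. Chrobak, Kenyon and Young [5] analyzed the reverse greedy algorithm, which deletes centers one at a time. We draw on all three ideas, whose analyses rely on the triangle inequality.

**Other tools:** Lemma 4 uses the chain-rule analysis of Bayesian prediction, as in Yang and Barron [16]. Conditioning on samples as a rounding step is familiar from Raghavendra and Tan [15]. We also use region growing [2], filtering [13] and greedy set cover [6].

### 1.2 Our Contributions

1. *Minimizing Average Distortion:* We obtain the factor $O(\min\{\sqrt{\log k},\log d\}+(\log\log n)^7)$ with at most $k$ centers. It is $O(\sqrt{\log k})$ whenever $k\ge\exp((\log\log n)^{14})$. It is $O((\log\log n)^7)$ for all smaller $k$, and for every $k$ when $d$ is polylogarithmic in $n$. It never exceeds $O(\sqrt{\log n})$.

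2. *Closing Surplus Centers:* We relax centers to Hellinger balls and reduce their number by moves that reassign the clients of only $O(\log n/\log\log n)$ balls. The loss from this step is added to the ratio of the starting solution and does not multiply it.

We do not know whether the additive term is necessary. The running time is a polynomial of large degree, so the result is of theoretical interest.

**Notation:** Let $\mathrm{He}(p,q)=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2$ and $h=\sqrt{\mathrm{He}}$. Inequalities between vectors are coordinatewise, and $p(J)=\sum_{i\in J}p_i$. The indices $j\in[n]$ are called *clients*.

## 2 Information Geometry

We use three standard facts: $\mathrm{He}\le\mathrm{KL}$; He is convex in each argument; and the centroid of a family minimizes the total KL-divergence from its members [3].

We have $\mathrm{KL}(p,c)=\sum_i f(p_i,c_i)$, where $f(u,v)=u\ln(u/v)-u+v$ lies between $0$ and $(u-v)^2/v$. Hence, for $I=\{i:p_i>4c_i\}$,
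$$p(I)\le4\,\mathrm{He}(p,c),\qquad \mathrm{KL}(p,c)\le9\,\mathrm{He}(p,c)+\sum_{i\in I}p_i\ln\frac{p_i}{c_i}.\tag{1}$$
Also, for every distribution $q$ and every $J\subseteq[d]$,
$$\sum_{i\in J}p_i\ln\frac{p_i}{q_i}\le\mathrm{KL}(p,q)+p(J).\tag{2}$$
Combining these gives a variant of [4, Lemma 18].

**Lemma 1** *If $c\ge q/M$ with $M\ge1$, then $\mathrm{KL}(p,c)\le\mathrm{KL}(p,q)+(13+4\ln M)\mathrm{He}(p,c)$.*

**Balls:** Fix $\Gamma\ge2$. A *ball* $b=(x,\sigma)$ has a distribution $x$ as its *location* and a *radius* $\sigma>0$. It *contains* $c$ if $h(x,c)\le\Gamma\sigma$, and contains it *deeply* if $h(x,c)\le\Gamma\sigma/2$. Let $\mathrm{KL}(p,b)$ be the minimum of $\mathrm{KL}(p,c)$ over all $c$ contained in $b$.

Identify $p$ with $(\sqrt p,0)$ and $b$ with $(\sqrt x,\sigma)$ in $\mathbb R^{d+1}$, and extend $h$ as Euclidean distance. Thus $h(p,b)^2=\mathrm{He}(p,x)+\sigma^2$.

Different clients may prefer different points of a ball. The next lemma replaces the ball by one center.

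**Lemma 2** *Given $b=(x,\sigma)$ and a list of $m\ge1$ distributions, we can compute $c$ with $\mathrm{He}(x,c)\le\sigma^2$ such that, for every $p$ and every $a$ in the list,*
$$\mathrm{KL}(p,c)=O\big(\mathrm{KL}(p,a)+\mathrm{KL}(p,b)+\ln(m\Gamma)\,h(p,b)^2\big).$$

**Proof:** Put $\eta_a=\min\{1/2,\sigma^2/\mathrm{He}(x,a)\}$, and let $c$ be the average of $(1-\eta_a)x+\eta_aa$ over the list. Convexity gives $\mathrm{He}(x,c)\le\sigma^2$, so $\mathrm{He}(p,c)\le2h(p,b)^2$. Also $c\ge x/2$ and $c\ge\eta_aa/m$.

Let $o$ attain $\mathrm{KL}(p,b)$. With $I$ as in (1), let $J=\{i\in I:o_i>4x_i\}$ and $u=p(J)$. On $I\setminus J$ we have $c_i\ge o_i/8$. By (1) and (2),
$$\mathrm{KL}(p,c)\le\mathrm{KL}(p,o)+\mathrm{KL}(p,a)+O(\ln 2m)\mathrm{He}(p,c)+u\ln(1/\eta_a).$$
Since $u\le4\mathrm{He}(p,c)$, we are done if $\eta_a=1/2$ or $u=0$. Otherwise note that $o(J)\le4\Gamma^2\sigma^2$. The log-sum inequality and (2) give
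$$\begin{aligned}u\ln\frac1{\eta_a}&\le u\ln\frac{\mathrm{He}(x,a)}u+u\ln\frac u{o(J)}+u\ln(4\Gamma^2)\\&\le\mathrm{He}(x,a)+\mathrm{KL}(p,o)+u+u\ln(4\Gamma^2).\end{aligned}$$
Finally, $\mathrm{He}(x,a)\le2\mathrm{He}(p,x)+2\mathrm{KL}(p,a)$. ■

**Lemma 3** *Suppose $b=(x,\sigma)$ contains $o$ deeply, $0<\eta\le1/2$, and $\eta\,\mathrm{He}(q,o)\le\sigma^2$. Then for every $p$,*
$$\mathrm{KL}(q,b)=O\big(\mathrm{KL}(p,o)+\ln(1/\eta)\mathrm{He}(p,q)\big).$$

**Proof:** By convexity, $c=(1-\eta)o+\eta q$ is contained in $b$, and $\mathrm{He}(q,c)\le2\mathrm{He}(p,q)+2\mathrm{KL}(p,o)$. Apply (1) to $q$ and $c$. The coordinates of $I$ with $q_i>4p_i$ contribute at most $4\mathrm{He}(p,q)\ln(1/\eta)$. On the remaining set $J\subseteq I$ we have $q_i\ln(q_i/c_i)\le4p_i\ln(8p_i/o_i)$. Now use (2) and $p(J)\le2q(I)+2\mathrm{He}(p,q)$. ■

**Sampling Cluster Centers:** Define $\gamma=\min\{\sqrt{\ln(20k)},\ 13+4\ln(8d)\}$.

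**Lemma 4** *Given $U\subseteq[n]$ and $K>0$, we can sample a distribution $a$ with the following property. Let $C\subseteq U$ be nonempty, with $|C|\ge|U|/(20k)$, and suppose some $o$ has $\mathrm{KL}(p^j,o)\le K$ for all $j\in C$. With probability at least $1/(40k)$, at least $e^{-8\gamma}|C|$ clients $j\in C$ satisfy $\mathrm{KL}(p^j,a)\le8\gamma K$.*

**Proof:** First suppose $\gamma^2=\ln(20k)$, and let $M=\lceil\gamma/K\rceil$. Choose $J\in U$ and $m\in\{0,\dots,M-1\}$ uniformly. Draw a sequence $Y$ of $m$ independent samples from $p^J$, and output the posterior mean $a_Y=\mathbb E[p^J\mid Y]$.

Let $Q_U$ and $Q_C$ be the averages of $(p^j)^{\otimes M}$ over $U$ and $C$. Then $Q_U\ge e^{-\gamma^2}Q_C$, and $a_Y$ is the law under $Q_U$ of the sample following the prefix $Y$. From now on condition on $J\in C$, which has probability at least $1/(20k)$. The chain rule and the centroid property of $Q_C$ give
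$$M\,\mathbb E\,\mathrm{KL}(p^J,a_Y)=\mathbb E\,\mathrm{KL}((p^J)^{\otimes M},Q_U)\le\gamma^2+\mathbb E\,\mathrm{KL}((p^J)^{\otimes M},o^{\otimes M})\le\gamma^2+MK.$$
So $\mathbb E\,\mathrm{KL}(p^J,a_Y)\le2\gamma K$. By Markov's inequality, $J$ lies in $C_Y=\{j\in C:\mathrm{KL}(p^j,a_Y)\le8\gamma K\}$ with probability at least $3/4$.

The centroid property also bounds the mutual information of $J$ and $Y$ by $(M-1)K\le\gamma$. Let $\mathcal E$ be the event that $J\in C_Y$ and $|C_Y|<e^{-8\gamma}|C|$. Under the product of the marginals it has probability at most $e^{-8\gamma}$. Data processing gives $\Pr[\mathcal E]\le(\gamma+\ln2)/(8\gamma)\le1/4$. Thus $C_Y$ is large enough with conditional probability at least $1/2$.

Now suppose $\gamma=13+4\ln(8d)$. Choose $J\in U$ uniformly, and let $a$ mix $p^J$ with the uniform distribution, giving the latter weight $\min\{K,1/2\}$. If $j,J\in C$, then $\mathrm{He}(p^j,p^J)\le4K$, so $p^j_i\le\min\{1,2p^J_i+8K\}\le8d\,a_i$. Convexity gives $\mathrm{He}(p^j,a)\le6K$. Lemma 1 with $q=p^j$ yields $\mathrm{KL}(p^j,a)\le6\gamma K$. ■

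## 3 Minimizing Average Distortion

**Theorem 5** *There is a randomized polynomial-time algorithm for $\mathrm{MTC}_{\mathrm{KL}}$ that returns at most $k$ centers. With probability at least $1-1/n$, their cost is*
$$O\big(\min\{\sqrt{\log k},\log d\}+(\log\log n)^7\big)\cdot\mathrm{OPT}.$$

Section 3.1 finds a good solution with some surplus centers. Section 3.2 removes almost all of the surplus, using a lemma proved in Section 4. Section 3.3 removes the rest.

**Conventions:** We assume that $n$ exceeds a large absolute constant, since otherwise we can try all partitions. We also assume there are more than $k$ distinct inputs. Set
$$L=\ln n,\qquad\ell=\ln L,\qquad\epsilon=1/\ell,\qquad\Gamma=L^3.$$
Fix an optimal solution with no unused centers. Let $o_j$ be the center of client $j$, and let $\kappa_j=\mathrm{KL}(p^j,o_j)$.

Euclidean $k$-means has a polynomial-time constant-factor approximation whose centers are input points [11]. As in [4], apply it to the vectors $\sqrt{p^j}$, and let $H$ be the set of centroids of the resulting clusters of distributions. By convexity, passing to centroids loses at most a factor 4, so the Hellinger cost is $O(\mathrm{OPT})$. By Lemma 1 the KL cost is $O(L\cdot\mathrm{OPT})$.

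We can therefore guess $Z\in[\mathrm{OPT},2\,\mathrm{OPT}]$ from $O(\ell)$ values. Let $\sigma_0=\sqrt Z/n$ and $\Sigma=\{2^i\sigma_0:0\le i\le2\log_2n\}$.

We also guess the integer $R\in[1,k]$ for which
$$k-R+1\ \text{ is the fewest centers achieving Hellinger cost at most }C_3\ell^4Z.\tag{3}$$
The constant $C_3\ge1$ is fixed in Section 3.2. All guesses are run under a polynomial time limit, and the best feasible output is returned.

We describe the algorithm in real arithmetic. Computing $\mathrm{KL}(p,b)$ is a convex program. Overestimating it by $Z/n^3$ changes only constants, because all thresholds and budgets below are at least $Z/n^2$. Lemma 4 needs only the histogram of $Y$, which can be drawn using $d$ binomial variates in time polynomial in $d$ and $\log M$ [10].

The following observation is used twice.

**Lemma 6** *Let $X$ be a subset of a finite set, and let each element of $X$ point to some other element. Then some $X'\subseteq X$ with $|X'|\ge|X|/4$ has no element pointing into $X'$.*

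**Proof:** Mark every element independently with probability $1/2$. Take the marked elements of $X$ whose targets are unmarked. ■

### 3.1 Clustering with Surplus Centers

**Lemma 7** *In polynomial time, with probability at least $1-1/n$, we can find a family $A$ of at most $k+O(\ell R)$ distributions and an assignment $j\mapsto a_j\in A$ with*
$$\sum_j\mathrm{He}(p^j,a_j)=O(Z),\qquad\sum_j\mathrm{KL}(p^j,a_j)=O((\gamma+\ell)Z).$$

**Proof:** Divide the clients into cells according to their $h$-nearest member of $H$. Let $w_x$ be the size of the cell of $x$, and let $\delta_x$ be the distance from $x$ to the rest of $H$. Each client has a threshold $\alpha_j$. Initially this is its KL cost in $H$ plus $\sigma_0^2$, rounded up to a power of two. Thus $\sum_j\alpha_j=O(LZ)$.

*The algorithm.* We work in rounds. A *probe* of a ball $b$ does the following for each of the $O(L)$ relevant powers of two $K$. Let $U$ consist of the clients whose threshold has not been halved in this round and which satisfy
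$$\alpha_j=2K,\qquad h(p^j,b)^2+\mathrm{KL}(p^j,b)\le K.$$
Repeat $\lceil e^{8\gamma}\rceil$ times, or until $U$ is empty: draw $n^2$ samples from Lemma 4, keep the one within divergence $8\gamma K$ of the most clients of $U$, and remove those clients from $U$. We call the removed clients *caught*. The *value* of the probe is the sum of their thresholds. *Accepting* the probe halves those thresholds.

In a round, each $x\in H$ first takes a turn. It probes all $(x,\sigma)$ with $\sigma\in\Sigma$ and $\sigma\le\max\{\delta_x,\sigma_0\}$. It accepts the probe maximizing value minus $Lw_x\sigma^2$, provided this is positive. Then there are $4R$ *extra* turns. Each probes all balls in $H\times\Sigma$ and accepts the most valuable probe.

*Assigning turns to optimal centers.* For an optimal center $o$, let $b_o$ be located at the member of $H$ nearest to $o$, with the least radius in $\Sigma$ for which it contains $o$. Since $h(o_j,H)\le h(p^j,o_j)+h(p^j,H)$, the numbers $\beta_j=h(p^j,b_{o_j})^2+\kappa_j$ sum to $O(Z)$.

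Call $x\in H$ *stable* if its nearest optimal center $o$ has $h(x,o)<\delta_x/2$. Then $b_o$ is located at $x$ and is probed in the turn of $x$; assign that turn to $o$. Every $j$ in the cell of $x$ has $h(x,o)\le h(p^j,x)+h(p^j,o_j)$. Hence the penalties $Lw_x\sigma^2$ of these balls sum to $O(Z)$.

If $x$ is unstable, every $j$ in its cell has $\delta_x\le2(h(p^j,x)+h(p^j,o_j))$. By Lemma 6 we can delete a quarter of the $u$ unstable centers and still have Hellinger cost $O(Z)$. By (3), $|H|-u/4>k-R$. So at most $k-|H|+u<4R$ optimal centers lack a turn. Assign them distinct extra turns.

*Progress in a round.* Let $W=\sum_j\alpha_j$ at the start of the round, and let $V$ be the total value accepted during it. Consider the probe of $b_o$ in the turn assigned to $o$. For each $K$, let $C$ consist of the not yet halved clients of $o$ with $\alpha_j=2K\ge2\beta_j$. Then $C\subseteq U$.

Suppose $|C|\ge|U|/(10k)$. Until $|C|/2$ clients are caught, Lemma 4 applies to the uncaught part of $C$. Each repetition then catches at least $e^{-8\gamma}|C|/2$ clients, except with probability $e^{-n/40}$. So at least $|C|/2$ clients are caught. A union bound handles all repetitions in the algorithm.

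The sets $C$ with $|C|<|U|/(10k)$ have total threshold at most $W/(10k)$ for each $o$. Summing over the assigned turns,
$$V\ge\tfrac12\Big(W-2\sum_j\beta_j-V-W/10\Big)-O(Z).$$
Thus the new total $W-V/2$ is at most $0.85W+O(Z)$. After $O(\ell)$ rounds, $\sum_j\alpha_j=O(Z)$.

*The centers.* Let $\bar\sigma_x$ be the largest radius accepted in the turns of $x$, or $\sigma_0$ if there is none. All accepted values sum to $O(LZ)$, so $\sum_xw_x\bar\sigma_x^2=O(Z)$. A client outside the cell of $x$ has $\bar\sigma_x\le2h(p^j,x)+\sigma_0$.

For each $x$, apply Lemma 2 to $(x,\bar\sigma_x)$, listing $x$ and every distribution kept by a probe accepted in its turns. For each extra turn that caught a client, apply Lemma 2 to its accepted ball and kept distributions. This gives at most $k+O(\ell R)$ centers, and all lists have length $e^{O(\gamma+\ell)}$.

Assign each client according to the last accepted probe that caught it. If there is none, use its KL-nearest $x\in H$. The assigned ball $b$ has $\mathrm{KL}(p^j,b)\le\alpha_j$, and its list has a member within divergence $8\gamma\alpha_j$ of $p^j$. The bounds on $\bar\sigma_x$ show that the terms $h(p^j,b)^2$ sum to $O(Z)$. Lemma 2 now gives both claims. ■

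### 3.2 Closing Surplus Centers

Let $\Lambda$ be a power of two in $[40\ell,80\ell)$. We maintain two kinds of balls. *Slots* have radii in $\Sigma$ and may be enlarged or closed. *Hubs* are permanent and have the form $(y,2r)$ with $y\in A$ and $r\in\Sigma$. Note that
$$h(b,y)\le r\ \Longrightarrow\ (y,2r)\text{ is within }3r\text{ of }b\text{ and contains everything }b\text{ contains.}\tag{4}$$

Let $e_j(b)=\max\{0,\mathrm{KL}(p^j,b)-\mathrm{KL}(p^j,a_j)\}$. The *cost* of client $j$ at $b$ is
$$h(p^j,b)^2+e_j(b)\ \text{ at a slot},\qquad\frac{h(p^j,b)^2}{(200\Lambda)^2}+e_j(b)\ \text{ at a hub}.$$
Each client is assigned to a ball and has a nondecreasing *budget* $\phi_j$, which is at least its cost. Initially there are no hubs, and there is one slot $(a,\sigma_0)$ for each $a\in A$. Client $j$ starts at the slot of $a_j$, with $\phi_j=\mathrm{He}(p^j,a_j)+\sigma_0^2$.

Let $k+G$ be the current number of slots, so $G=O(\ell R)$. While $G>0$, define
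$$\Phi=\sum_j\phi_j,\quad\Psi=\epsilon\Phi+\frac Z\epsilon,\quad\lambda=\frac{24\Psi}G,\quad\theta=\min\Big\{16,\frac L{\ell^2R}\Big\},\quad g=\lceil\theta G\rceil.$$

A slot $b=(x_b,\sigma_b)$ with $w_b$ clients is *heavy* if their budgets sum to more than $\tau=Z/(L^2R)$. Otherwise it is *light*. Its *horizon* $r_b$ is defined as follows.

- If $b$ is heavy, $r_b$ is the least $r$ such that some hub $(y,2r)$ has $h(b,y)\le r$. We call that hub *the hub of $b$*. If there is none, $r_b=\infty$.
- If $b$ is light, $r_b=33\Lambda\sqrt{\lambda/w_b}$, which is infinite when $w_b=0$.

For $y\in A$ and $r\in\Sigma$, let $N(y,r)$ be the set of slots $b$ with $h(b,y)\le r<r_b$.

A *move* has a *support* $T$ of at most $s$ slots, where $s$ is a sufficiently large constant times $L/\ell$. It closes $m$ slots of $T$, with $1\le m\le2g$, and may enlarge any remaining slots. If $m\ge g/8$ it may also add one hub. Only clients of $T$ may be reassigned, and each client of $T$ has its budget multiplied by at least $1+\epsilon$. Other budgets rise as needed. The *price* of the move is the increase in $\Phi$.

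The algorithm repeats two steps while $G>\ell^2R/L$:

1. While some $N(y,r)$ has at least $L^6$ heavy slots, add the hub $(y,2r)$.
2. Make the move given by Lemma 8.

**Lemma 8** *There is an absolute constant $C_1$ such that the following holds for every constant $C_2$, provided $C_3$ and then $n$ are large enough. Suppose that after Step 1 we have $\Phi\le C_2\ell^2Z$ and at most $R$ hubs. Then we can find in polynomial time a move of price at most $C_1m\Psi/G$.*

**Lemma 9** *The algorithm ends with $\Phi=O(\ell^2Z)$ and at most $k+18\ell^3R/L$ balls. Only $O(LR)$ slots ever belong to a support.*

**Proof:** The bounds below hold for every initial part of the run. They therefore also establish the hypotheses of Lemma 8 inductively.

A move that leaves $G-m>0$ has $m/G\le\ln(G/(G-m))$. Before the last move, $G$ stays between $\ell^2R/L$ and $O(\ell R)$. The last move has $m/G\le32$. Hence $\sum m/G\le2\ell$.

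Each move multiplies $\Psi$ by at most $1+C_1\epsilon m/G$, and initially $\Psi\le2\ell Z$. So $\Phi\le\ell\Psi\le2e^{2C_1}\ell^2Z$. This fixes $C_2$, and with it $C_3$.

A client's budget grows by a factor $1+\epsilon$ whenever it changes slots. Its budgets at the ends of its stays therefore sum to at most $1+\ell$ times its latest budget. Consequently only $O(\ell\Phi/\tau)=O(\ell^3L^2R)$ slots are ever heavy.

A hub added in Step 1 accounts for at least $L^6$ triples $(b,\sigma_b,r)$ with $b$ heavy. No triple is used twice, since afterwards $r_b\le r$ whenever $b$ is heavy and has that radius. Step 1 thus adds at most $O(\ell^3L^4R)/L^6\le R/L$ hubs in total.

If $\theta<16$, the moves add at most $\sum8m/(\theta G)\le16\ell^3R/L$ hubs, and at the end $G\le\ell^2R/L$. If $\theta=16$, a move adding a hub closes at least $2G\ge G+1$ slots. It is then the last move, and an extra closed slot compensates for its hub. In both cases the bound on the number of balls follows.

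Finally, there are $O(\ell R)$ moves, each with support of size $O(L/\ell)$. ■

### 3.3 Kullback-Leibler Clustering with $k$ Centers

**Proof of Theorem 5:** Let $b_j$ be the ball of client $j$ after Lemma 9. Then
$$\sum_jh(p^j,b_j)^2=O(\ell^4Z),\qquad\sum_j\mathrm{KL}(p^j,b_j)=O((\gamma+\ell^2)Z).\tag{5}$$

We first arrange that few distinct $a_j$ occur at each ball. For each client that left its initial slot, let $\rho_j\in\Sigma$ be least with $\rho_j\ge\max\{h(p^j,b_j),h(p^j,a_j)\}$. Call $(a_j,\rho_j)$ its *type*. By Lemma 9 there are $O(L^2R)$ types.

Suppose some $y\in A$ and $\rho\in\Sigma$ have $\lceil L^4\rceil$ remaining types $(a,\rho)$ with $h(a,y)\le2\rho$. Open the ball $(y,\rho)$, move the clients of exactly that many such types to it, and remove those types. Repeat while possible.

A moved client's new ball contains $a_j$ and is within $4\rho_j$ of $p^j$, so (5) still holds. At most $R/L$ balls are opened. Every remaining type at an old ball has $a_j$ within $2\rho_j$ of the ball's location. Thus each ball now has $O(L^5)$ distinct $a_j$ among its clients.

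Apply Lemma 2 to each nonempty ball, with these $a_j$ as the list. We get $k+u$ centers, with $u\le19\ell^3R/L$. Their Hellinger cost is $O(\ell^4Z)$ and their KL cost is $O((\gamma+\ell^5)Z)$. If $u\le0$ we are done.

Otherwise we delete $u$ centers. Use [11] to find a set $Q$ of at most $k-R+1$ centers with Hellinger cost $O(\ell^4Z)$, which is possible by (3). For each member of $Q$, *protect* the nearest of our centers. A client at center $c$ is within $h(p^j,c)+2h(p^j,Q)$ of a protected center. So sending every client to its nearest protected center has Hellinger cost $O(\ell^4Z)$.

At least $u+R-1\ge\max\{u,R\}$ centers are unprotected. Delete the $u$ of them whose clients are cheapest to send in this way. The Hellinger cost of the clients sent is
$$E=O\big((u/R)\,\ell^4Z\big)=O(\ell^7Z/L).$$

Replace each receiving center $c$ by $c'=c+\frac1{2n}\sum_j(p^j-c)$, where the sum is over its new clients. Then $c'\ge c/2$, and $c'\ge p^j/(2n)$ for each new client. Convexity gives $\mathrm{He}(c,c')\le E/(2n)$.

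By Lemma 1, an old client now pays $O(\mathrm{KL}(p^j,c)+E/n)$, and a new one pays $O(L)(\mathrm{He}(p^j,c)+E/n)$. The total is $O((\gamma+\ell^5)Z+LE)=O((\gamma+\ell^7)Z)$. ■

## 4 Finding a Cheap Move

This section proves Lemma 8, that is, it finds a move of price $O(\lambda m)$. We first describe a search over polynomially many plans. We then compare the current slots with the optimal solution to show that some plan succeeds.

The loop condition and $G=O(\ell R)$ give
$$g\le2\theta G=O(L/\ell),\qquad g\le L,\qquad L\tau\le Z/G\le\epsilon\lambda.$$
We always use Lemma 3 with $\eta=n^{-4}$. This is valid when $\mathrm{He}(q,o)\le n^2Z$, and in each application $\mathrm{He}(q,o)=O(\Phi+\Psi)$. Let $\delta_b$ be the distance from slot $b$ to the nearest other slot.

### 4.1 The Search

Two cases can be handled directly.

Suppose a light slot $b$ has $w_b\delta_b^2\le\lambda/L$. Close it and send its clients to the nearest slot. Apply Lemma 3 with $p=o$ equal to that slot's location. Client $j$ costs $O(L)(\phi_j+\delta_b^2)$, so the price is $O(L\tau+\lambda)=O(\lambda)$.

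Suppose some $N(y,r)$ has at least $g$ light slots. Close $g$ of them and send their clients to a new hub $(y,2r)$. By (4), each closed slot $b$ contributes $O(\tau+w_br^2/\Lambda^2)=O(\lambda)$ to the price.

Assume from now on that neither case occurs. *Link* slots $a$ and $b$ if $b\in N(x_a,r)$ and $a\in N(x_b,r)$ for some $r\in\Sigma$. Every $N(y,r)$ has fewer than $L^6+g$ members, so the link graph has maximum degree $O(L^7)$.

A *plan* specifies a support $T$ that is connected in the link graph, which members of $T$ close, the new radii of the others, and the optional hub. It must respect the limits on $|T|$ and $m$ in the definition of a move. A connected support is traced by a walk of length at most $2s$. Hence all plans can be listed in time $\mathrm{poly}(n)\,L^{O(s)}=\mathrm{poly}(n)$.

Each plan defines a facility location instance on the clients of $T$:

- The hubs, the surviving members of $T$ at their new radii, and the slots outside $T$ are free facilities.
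- For $b\notin T$ and $\sigma\in\Sigma$ with $\sigma_b<\sigma\le\epsilon\delta_b$, the enlargement $(x_b,\sigma)$ is available for a fee of $Lw_b\sigma^2$.
- Connecting $j$ to a facility costs $\phi'_j-\phi_j$, where $\phi'_j$ is the larger of $(1+\epsilon)\phi_j$ and the cost of $j$ there.

**Claim 10** *If this instance has a solution of value $v$, we can complete the plan to a move of price $O(v)$ in polynomial time.*

**Proof:** Solve the standard linear relaxation. For each client, retain the facilities whose connection cost is at most twice its fractional connection cost. Doubling the opening variables gives a fractional set cover. The greedy algorithm finds a cover of cost at most $1+\ln n$ times that of any fractional cover [6]. Since the fees include a factor $L$, the chosen enlargements have $\sum w_b\sigma^2=O(v)$. This pays for the existing clients of those slots. The connection costs total at most $2v$.

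If several enlargements of $b$ are chosen, use the largest. A client arriving from $a\in T$ then pays at most $\epsilon^2\delta_b^2$ more. Since $\delta_b\le h(a,b)\le2\sqrt{\phi'_j}$, this is at most $4\epsilon^2\phi'_j\le\phi'_j-\phi_j$. ■

We return the completed move with the least price per closed slot. It remains to show that some plan has a solution of value $O(\lambda m)$.

### 4.2 Comparing with the Optimum

The following sweep is used only in the analysis and does not alter any ball. For a client $j$ of slot $a$, put $t_j=h(p^j,a)+h(p^j,o_j)$. Then
$$t_j\ge h(a,o_j)\ge\sigma_a,\qquad t_j^2\le2(\phi_j+\kappa_j).$$

The *representatives* of a heavy slot are all its clients. A light slot has one representative, a client minimizing $L\phi_j+\kappa_j$. A representative of a heavy slot $a$ with $r_a\le32\Lambda t_j$ is routed at once to the hub of $a$. All other representatives are *live*.

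Every slot starts out *free*. It stops being free when it becomes a *helper*, becomes a *closer*, or is *discarded*. A helper *covers* some optimal centers until it is *dismissed*. We also draw arcs between slots.

The sweep has stages $t=4^i\sigma_0$ for increasing integers $i$, starting with $\Lambda t<\sigma_0$. Each stage first carves and then routes.

**Carving:** Two free slots are *near* if both have radius at most $t$ and they are within distance $5t$. While some $y\in A$ has at least $g$ free slots within $\Lambda t$, form a *piece* as follows.

1. Pick one of these slots, and let $B_q$ be the set of free slots within $q$ steps of it in the nearness graph. Take the least $q\ge0$ with $|B_{q+1}|\le2|B_q|$. Make the slots of $B_q$ closers, and discard $B_{q+1}\setminus B_q$.
2. Repeat with the same $y$ until at least $g$ slots have stopped being free.
3. The piece $P$ consists of these closers and all helpers reachable from them along arcs. Dismiss every helper from which a helper of $P$ is reachable, including the helpers of $P$.

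**Routing:** Take the live representatives with $t/4<t_j\le t$ in increasing order of $t_j$. Let $a$ be the slot of $j$. If $a$ is not free, do nothing. Otherwise there are two cases.

- If $o_j$ is uncovered, $a$ *claims* it. The slot becomes a helper with time $t(a)=t_j$, and covers every optimal center within $\epsilon t_j$ of $o_j$. Erase the routes and arcs of all its clients $i$ with $t_i>t_j/2$.
- If $o_j$ is covered, choose a helper $b$ covering it. If $b$ is heavy and $r_b\le32\Lambda t_j$, route $j$ to the hub of $b$. Otherwise route $j$ to $b$ and draw an arc $a\to b$ with label $t_j$.

Stop after a stage by which all live representatives have been considered and $\Lambda t$ exceeds all distances. Any remaining free slots become the closers of a final piece, which also includes the helpers reachable from them.

Free slots are never created, so from the end of carving in stage $t$ onwards,
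$$\text{every }y\in A\text{ has fewer than }g\text{ free slots within }\Lambda t.\tag{6}$$
In particular, the final piece has fewer than $g$ closers.

**Claim 11** *The pieces are disjoint. A piece carved around $y$ in stage $t$ has between $g/2$ and $2g$ closers, and causes no more discards than it has closers. Its closers, and the centers uncovered by its dismissals, lie within $2\Lambda t$ of $y$. None of those centers is claimed in stage $t$.*

**Proof:** If the slot picked has radius above $t$, it is isolated in the nearness graph. Otherwise, everything within $\lfloor\log_2g\rfloor+1$ steps lies within $t+5t(\log_2g+1)\le\Lambda t/4$ of its location. By (6) for the previous stage, there are fewer than $g$ such slots. So $q\le\log_2g$ and $|B_{q+1}|\le g$. This proves the counts and places the closers within $5\Lambda t/4$ of $y$.

A helper $b$ is within $(1+\epsilon)t(b)$ of each center it covers. An arc labeled $t_j$ therefore spans distance at most $3t_j$. Labels entering $b$ are at least $t(b)$, and labels leaving it are at most $t(b)/2$. During carving all labels are at most $t/4$. Hence every directed path spans distance at most $3t/2$.

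It follows that any slot from which a helper of $P$ is reachable lies within $3t$ of a closer of $P$ that has an outgoing arc. Every newly uncovered center lies within $4t$ of such a closer, and so within $2\Lambda t$ of $y$.

Slots with outgoing arcs have radius at most $t/4$, and no slot near a closer of $P$ remains free. So no free slot retains a path to a dismissed helper. Neither does an undismissed helper, by the dismissal rule. This proves disjointness.

Finally, a slot claiming one of the uncovered centers in stage $t$ would have radius at most $t$ and lie within $t$ of that center. It would be near a closer of $P$, which is impossible. ■

**Claim 12** *The total number $m^*$ of closers is at least $G/6$.*

**Proof:** At most $k$ claims concern a center that was never covered before. Charge each other claim to the piece whose dismissals most recently left its center uncovered. Consider the claims charged to a piece carved around $y$ in stage $t$. By Claim 11 their times exceed $t$.

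Claimers with time in $(t,2\Lambda t]$ lie within $4\Lambda t$ of $y$ and were free after carving in stage $4t$. By (6) there are fewer than $g$ of them.

Claimers with time in $(2\Lambda t,\Lambda^2t]$ lie within $2\Lambda^2t$ of $y$. They were free after carving in the first stage that is at least $2\Lambda t$. Again there are fewer than $g$.

A claim with time above $\Lambda^2t$ covers all centers that the piece uncovered, because $\epsilon\Lambda^2t\ge4\Lambda t$. No later claim is charged to the piece.

Each carved piece is thus charged at most $2g$ claims, which is at most four times its number of closers. Every slot becomes a helper, becomes a closer or is discarded. Therefore $k+G\le(k+4m^*)+m^*+m^*$. ■

Let $X$ be the set of heavy slots $a$ such that $\delta_a\le3t_j$ for every client $j$ of $a$.

**Claim 13** *We have $|X|\le4(G+2R)$. A heavy helper $a\notin X$ has $t(a)=\min_jt_j<\delta_a/3$, where $j$ ranges over its clients.*

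**Proof:** By Lemma 6, we can delete a quarter of $X$ while keeping the nearest neighbor of every deleted slot. Use the locations of the remaining slots and the hubs as centers. A client of a slot has Hellinger cost at most $16t_j^2$. A client of a hub has Hellinger cost at most $(200\Lambda)^2\phi_j$. The total is at most $C_3\ell^4Z$ when $C_3$ is large enough in terms of $C_2$. By (3), $k+G+R-|X|/4>k-R$.

For a heavy helper $a$, the first representative considered has the least $t_j$ among its clients. If it found its center covered, then $\delta_a\le3t_j$ and $a\in X$. So for $a\notin X$ this representative made the claim, and its $t_j$ is below $\delta_a/3$. ■

### 4.3 Choosing a Plan

Put $\psi_j=\epsilon\phi_j+\kappa_j/\epsilon$. For a slot or set of slots, let $\psi(\cdot)$ be the sum over its clients. The sum over all clients is at most $\Psi$. For a light slot $a$ with representative $j$, the choice of $j$ gives
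$$w_at_j^2\le2\sum_{i\text{ at }a}(L\phi_i+\kappa_i)\le2\epsilon(\lambda+\psi(a)).\tag{7}$$

The pieces are disjoint. So some piece $P$, with $m_P\ge1$ closers, satisfies
$$\frac{\psi(P)}\Psi+\frac{|X\cap P|}{\max\{1,|X|\}}\le\frac{2m_P}{m^*}\le\frac{12m_P}G.$$
Hence $\psi(P)\le\lambda m_P/2\le L\lambda$. Also $|X\cap P|\le48\theta|X|=O(L/\ell)$.

Let $T_0$ consist of the helpers in $X\cap P$ and the closers $a\in P$ with $\psi(a)\le\lambda$. It contains at least $m_P/2$ closers, and $|T_0|\le2g+|X\cap P|\le s$. Every live representative $j$ of a slot $a\in T_0$ satisfies
$$r_a>32\Lambda t_j.\tag{8}$$
For heavy slots this is the definition of live. For light slots it follows from (7).

Call a closer in $T_0$ *unfinished* if it has a live representative without a route. This can happen only if $P$ was carved, say around $y$ in stage $t$. Such a representative has $t_j>t/4$.

**Claim 14** *Two slots of $T_0$ joined by an arc are linked. Any two unfinished closers are linked.*

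**Proof:** For an arc $a\to b$ labeled $t_j$, both $h(b,x_a)$ and $h(a,x_b)$ are at most $3t_j$. The helper $b\in T_0$ is heavy, so the routing rule gives $r_b>32\Lambda t_j$. Together with (8), the value $r\in\Sigma\cap[3t_j,6t_j)$ gives a link.

Unfinished closers lie within $2\Lambda t$ of $y$, and by (8) their horizons exceed $8\Lambda t$. The value $r=4\Lambda t$ gives a link. It belongs to $\Sigma$ because $\sigma_0\le2\Lambda t<8\Lambda t_j$. ■

Consider the components of the link graph on $T_0$. By Claim 14, at most one contains unfinished closers.

If such a component has at least half the closers of $T_0$, take it as $T$ and add the hub $(y,4\Lambda t)$. It has $m\ge m_P/4\ge g/8$ closers, and $\psi(T)\le2\lambda m$.

Otherwise the components without unfinished closers together hold at least $m_P/4$ closers. One of them, $T$, has $m\ge1$ closers and $\psi(T)\le2\lambda m$. Take it and add no hub.

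For each helper $b\in P$, let $b^+$ be its enlargement to the least radius $\sigma_b^+\in\Sigma$ with $\sigma_b^+\ge\max\{\sigma_b,4t(b)/\Gamma\}$. Then $b^+$ deeply contains every center that $b$ covered. If the radius changes, $\sigma_b^+\le8t(b)/\Gamma$.

Our plan closes the closers of $T$ and replaces each helper $b\in T$ by $b^+$.

**Claim 15** *This plan has a solution of value $O(\lambda m)$.*

**Proof:** *Fees.* Buy $b^+$ for each helper $b\in P\setminus X$ whose radius changes. If $b$ is heavy, Claim 13 gives $t(b)<\delta_b/3$. If $b$ is light, then (7) and the exclusion of the first direct case give $w_bt(b)^2\le L\lambda<L^2w_b\delta_b^2$. Either way $\sigma_b^+\le\epsilon\delta_b$, so the facility is available.

By Claim 13 and (7), each of these helpers has $w_bt(b)^2\le2\sum_{i\text{ at }b}(L\phi_i+\kappa_i)\le2L\ell\,\psi(b)$. The fees total at most $128L^2\ell\,\psi(P)/\Gamma^2\le\lambda$.

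*Clients that stay.* A client $j$ of a helper $a\in T$ with $t_j>t(a)/2$ stays at $a^+$. Its cost rises by at most $(16t_j/\Gamma)^2=O(\psi_j)$.

*Other representatives.* Route the live representatives of unfinished closers in $T$ that still lack a route to the new hub. Now every other representative $j$ of a slot $a\in T$ has a route. Its destination $B$ is of one of three kinds.

(a) $B$ is the hub of $a$ or the new hub. By (4), $e_j(B)\le e_j(a)$ and $h(p^j,B)\le100\Lambda t_j$. The cost is at most $t_j^2/4+e_j(a)\le\phi_j+\kappa_j$.

(b) $B$ is the hub of a heavy helper $b$ that covered $o_j$. Then $h(p^j,B)\le3t_j+3r_b\le100\Lambda t_j$. The claim of $b$ was made by a live representative, so $2t(b)\le r_b$. Thus $o_j$ is within $2r_b$ of the location of $B$, and $B$ contains it deeply. The cost is at most $t_j^2/4+\kappa_j\le\phi_j+2\kappa_j$.

(c) The route follows an arc to a helper $b\in P$, and we use $B=b^+$. If $b\in X$, then $b\in T$ by Claim 14. Otherwise $b^+$ is free or was bought. The ball contains $o_j$ deeply, and
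$$h(p^j,B)\le h(p^j,o_j)+(1+\epsilon+8/\Gamma)t_j\le(1+2\epsilon)\sqrt{\phi_j}+3\sqrt{\kappa_j}.$$
Since $2\sqrt{\phi_j\kappa_j}\le\psi_j$, the cost is at most $\phi_j+O(\psi_j)$.

*Other clients of light closers.* Such a client $i$ follows its representative $j$ to $B$. We have $\mathrm{He}(p^i,p^j)\le2\phi_i+2\phi_j$. In case (a), $e_i(B)\le e_i(a)\le\phi_i$. In cases (b) and (c), Lemma 3 gives $e_i(B)=O(\kappa_j+L\phi_i+L\phi_j)$. By the triangle inequality and the choice of $j$, the whole cost of $i$ is $O(L\phi_i+\kappa_i)$.

The compulsory increase $\epsilon\phi_j$ is at most $\psi_j$. So the value of the solution is $O(\lambda+\psi(T)+mL\tau)=O(\lambda m)$. ■

Claims 10 and 15 prove Lemma 8. The constants in the price and in $s$ do not depend on $C_2$ or $C_3$, as Lemma 9 requires. This completes the proof of Theorem 5.

## References

[1] M. R. Ackermann, J. Blömer, and C. Sohler. Clustering for metric and nonmetric distance measures. *ACM Transactions on Algorithms*, 6(4), 2010.

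[2] B. Awerbuch. Complexity of network synchronization. *J. ACM*, 32(4):804–823, 1985.

[3] A. Banerjee, S. Merugu, I. S. Dhillon, and J. Ghosh. Clustering with Bregman divergences. *JMLR*, 6:1705–1749, 2005.

[4] K. Chaudhuri and A. McGregor. Finding metric structure in information theoretic clustering. In *COLT*, 2008.

[5] M. Chrobak, C. Kenyon, and N. Young. The reverse greedy algorithm for the metric k-median problem. *Information Processing Letters*, 97:68–72, 2006.

[6] V. Chvátal. A greedy heuristic for the set-covering problem. *Mathematics of Operations Research*, 4(3):233–235, 1979.

[7] F. Cicalese and E. Laber. Information theoretical clustering is hard to approximate. arXiv:1812.07075.

[8] F. Cicalese, E. Laber, and L. Murtinho. New results on information theoretic clustering. In *ICML*, pages 1242–1251, 2019.

[9] V. Cohen-Addad, F. Grandoni, E. Lee, C. Schwiegelshohn, and O. Svensson. A (2+ε)-approximation algorithm for metric k-median. In *STOC*, 2025.

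[10] L. Devroye. *Non-Uniform Random Variate Generation*. Springer, 1986.

[11] K. Jain and V. V. Vazirani. Approximation algorithms for metric facility location and k-median problems using the primal-dual schema and Lagrangian relaxation. *J. ACM*, 48(2):274–296, 2001.

[12] S. Li and O. Svensson. Approximating k-median via pseudo-approximation. *SIAM J. Computing*, 45(2):530–547, 2016.

[13] J.-H. Lin and J. S. Vitter. ε-approximations with minimum packing constraint violation. In *STOC*, 1992.

[14] M. Lucic, O. Bachem, and A. Krause. Strong coresets for hard and soft Bregman clustering with applications to exponential family mixtures. In *AISTATS*, 2016.

[15] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*, 2012.

[16] Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 27(5):1564–1599, 1999.
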